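# Stochastic Convex-Concave Saddle Point Problems Capture All of Statistical Query Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Ying, Wen and Lyu made AUC maximization with the square loss an online problem by rewriting it as a convex-concave saddle point problem whose objective is an expectation over one example. We determine which learning problems can be rewritten in this way. Up to polynomial factors, they are exactly the problems solvable by statistical queries. From any algorithm making $k$ adaptive queries of tolerance $\tau$, we build a single randomized Lipschitz convex-concave objective with $\mathrm{poly}(k,1/\tau)$ auxiliary variables, whose saddle points contain the output of the algorithm. The construction preserves polynomial running time. It gives convex-concave formulations for the hinge and logistic AUC risks, and for the true AUC of noisy halfspaces without a margin. The dual variables are essential: we exhibit an AUC problem in dimension $2N$ for which every formulation of polynomial size needs $\Omega(N/\log^2N)$ of them.

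## 1 Introduction

The area under the ROC curve (AUC) measures how often a scorer places a positive example above a negative one. Its surrogate risks involve pairs of examples, which is awkward when data arrive one at a time. For the square loss, Ying, Wen and Lyu [22] removed the pairs by adding two primal variables and one dual variable. The result is a stochastic saddle point problem (SPP), convex-concave for each example, which their algorithm SOLAM solves by gradient descent-ascent. They asked whether other losses, such as the hinge and logistic losses, have a similar formulation.

A large literature has grown from this reformulation [20]. Faster rates for the square loss were obtained in [15, 18]. Extensions to general losses through polynomial approximation [21], and to neural networks [14], give up convexity in the primal variable. Elsewhere, convex potential methods are known to fail under label noise [16], while minimax problems have led to noise-tolerant learners [6]. Each of these formulations is designed for one problem, and they leave open how far the method can reach.

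General results are available on either side of this question. Lipschitz stochastic convex minimization can be carried out with statistical queries (SQ) [10, 13], and the dimension needed to reduce learning to convex minimization is studied in [7]. In the other direction, gradient descent on specially built differentiable models can simulate any SQ algorithm [2, 3]. Those models are nonconvex, and the simulation follows one trajectory from a prescribed initialization.

We show that universality is compatible with convex-concavity. The simulation then becomes a property of the solution set, so it holds for every solver and every starting point. To our knowledge this is the first characterization of the expressive power of stochastic SPPs. Our contributions are as follows.

- We represent every SQ algorithm by one convex-concave SPP of polynomial size. Conversely, every such SPP can be solved by statistical queries. Both directions preserve polynomial time.
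- We prove that this power comes from the dual variables. With a bounded number of them, as in [22], an exponentially small duality gap can be necessary, whatever the primal dimension.
- We obtain convex-concave formulations for the true AUC under label noise, for all convex Lipschitz pairwise losses, and for stationary points of nonconvex AUC risks.

The polynomials have large degree, so these results concern what can be represented and do not give faster algorithms.

## 2 Method

Let $\rho$ be an unknown distribution on a space $\mathcal Z$. An *SPP* consists of compact convex sets $\Omega_1\subset\mathbb R^D$ and $\Omega_2\subset\mathbb R^m$, and a bounded function $F(v,\alpha;z)$ that is convex in $v$ and concave in $\alpha$ for every $z$. It defines the problem

$$\min_{v\in\Omega_1}\max_{\alpha\in\Omega_2}\big\{f(v,\alpha):=\mathbb E_{z\sim\rho}F(v,\alpha;z)\big\}$$

and the duality gap

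$$\varepsilon_f(v,\alpha)=\max_{\alpha'\in\Omega_2}f(v,\alpha')-\min_{v'\in\Omega_1}f(v',\alpha).$$

Suppose that both domains lie in centered balls of radius $R$, and that $F$ is $L$-Lipschitz in $(v,\alpha)$, with partial subgradients that are measurable in $z$ and have norm at most $L$. The SPP is *normalized* if $L=R=1$. Passing to $F(Rv,R\alpha;z)/(LR)$ normalizes it and divides the gap by $LR$.

A *$(k,\tau)$-algorithm*, with $0<\tau\le1$, adaptively chooses $k$ measurable queries $\phi:\mathcal Z\to[-1,1]$. For each it receives an answer within $\tau$ of $\mathbb E_\rho\phi$. It then outputs a vector in the unit ball $\mathcal B_d\subset\mathbb R^d$. Any vector obtainable in this way is a *legal output* on $\rho$. We may assume that the algorithm makes $k$ queries and returns a point of $\mathcal B_d$, within its time bound, on every sequence of answers. Bit strings are encoded with coordinates $\pm d^{-1/2}$. Running time counts arithmetic operations, including those needed to evaluate queries.

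### 2.1 Representing a Query Algorithm as a Saddle Point Problem

Fix a deterministic $(k,\tau)$-algorithm and $0<\delta<1$. Put

$$b=\lceil\log_2(3/\tau)\rceil,\qquad n=kb,\qquad J=\lceil k/\delta\rceil,\qquad \gamma=\frac{\tau}{12J},\qquad \theta=\frac{\gamma}{64n}.$$

**A binary tree.** We round answers to randomly shifted grids, as in reproducible learning [12]. Draw independent offsets $\omega_1,\dots,\omega_k$ uniformly from $\{i\tau/J:0\le i<J\}$. The grid for query $j$ is $t_i=-1-\omega_j+i\tau$, for $0\le i\le2^b$. It lies in $(-2,5)$, with $t_0\le-1$ and $t_{2^b}>1$. A binary search with $b$ comparisons finds the index for which $t_i\le\mathbb E_\rho\phi<t_{i+1}$, and $t_i$ is given as the answer.

The possible outcomes of all the comparisons form a binary tree of depth $n$, which does not depend on $\rho$. Its nodes are strings $s$ of signs. We write $|s|$ for the length of $s$ and $s^-$ for its parent. If node $s$ compares the mean of $\phi$ with $t$, we label its two children by

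$$\xi_{(s,\pm1)}(z)=\pm\frac{\phi(z)-t}{6}\in[-1,1].$$

Each leaf $s$ carries the corresponding output $o_s\in\mathcal B_d$.

**The variables.** Let $Q$ be the least prime exceeding $64n/\theta^6$. Regard a nonempty string $s$ as the coefficient list of a polynomial over $\mathbb F_Q$. Let $c_s\in\mathbb R^{Q^2}$ be $Q^{-1/2}$ times the indicator of its graph, as in [8]. These are nonnegative unit vectors. Distinct polynomials of degree less than $n$ agree at fewer than $n$ points, so

$$0\le\langle c_s,c_{s'}\rangle\le n/Q\le\theta^2/2\qquad\text{if } s\ne s',\ |s|=|s'|.\tag{1}$$

Let $K$ be the set of nonnegative vectors in the unit ball of $\mathbb R^{Q^2}$. The primal and dual variables are

$$v=(\mathbf w,a_1,\dots,a_n)\in\Omega_1=\mathcal B_d\times K^n,\qquad \alpha=(\alpha_1,\dots,\alpha_n)\in\Omega_2=K^n.$$

For a nonempty string $s$, set $A_s=\langle a_{|s|},c_s\rangle$ and $B_s=\langle\alpha_{|s|},c_s\rangle$. Set $A_\emptyset=1$. All these numbers lie in $[0,1]$.

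**The objective.** We use the following substitute for the product $rt$:

$$\psi(r,t)=\min_{|r'-r|\le\theta}\big(r't+\theta|r'|\big).$$

Directly from the definition,

$$\psi(r,t)\le0\ \text{ if }|r|\le\theta,\qquad \psi(r,t)\ge0\ \text{ if }|t|\le\theta,\qquad rt-\theta|t|\le\psi(r,t)\le rt+\theta|r|.\tag{2}$$

Define

$$F(v,\alpha;z)=\sum_{1\le|s|\le n}\psi\big(\xi_s(z)(A_{s^-}-A_s),\,B_s\big)+\frac\gamma2P(v),\tag{3}$$

where

$$P(v)=\max_{|s|=n}\Big(A_s-\frac12+\frac{\|\mathbf w-o_s\|}8\Big)_+.$$

To see the idea, suppose that the $c_s$ were orthonormal and that $\psi(r,t)=rt$. The expected sum in (3) would be the Lagrangian of the constraints $\mathbb E_\rho[\xi_s](A_{s^-}-A_s)\le0$. These carry the value $1$ from the root to the correct leaf without loss, however noisy the $\xi_s$ are. As in [22], the multiplier lets the expectation be taken before the penalty is applied. The dual player challenges individual steps of a computation, as in debate protocols [5].

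That Lagrangian has exponentially many variables. Nearly orthogonal vectors compress them, and $\psi$ suppresses the resulting interference while remaining convex-concave. Thresholded maxima over codewords, like $P$, appear in [9].

**Theorem 1.** *For every distribution $\rho$, with probability at least $1-\delta$ over the offsets, there is a legal output $\mathbf w_\rho$ such that the SPP (3) satisfies*

$$\|\mathbf w-\mathbf w_\rho\|\le\frac{64}{\gamma}\,\varepsilon_f(v,\alpha)\qquad\text{for all }(v,\alpha)\in\Omega_1\times\Omega_2.$$

*In particular, every saddle point has $\mathbf w=\mathbf w_\rho$.*

*Proof.* Let $\pi_0=\emptyset,\pi_1,\dots,\pi_n=\pi$ be the path on which every comparison is answered correctly. Then $\mathbf w_\rho:=o_\pi$ is a legal output.

The $j$th query on this path depends only on $\rho$ and $\omega_1,\dots,\omega_{j-1}$. Its $J$ possible grids are disjoint subsets of a lattice of spacing $12\gamma$. Hence at most one of them has a point at distance less than $6\gamma$ from the mean of the query. By a union bound, with probability at least $1-k/J\ge1-\delta$,

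$$\beta_i:=\mathbb E_\rho\xi_{\pi_i}\ge\gamma\qquad(1\le i\le n).$$

Assume this event, and consider the feasible points

$$v^\circ=(o_\pi,c_{\pi_1},\dots,c_{\pi_n}),\qquad \alpha^\circ=\Big(\frac{\gamma}{\beta_1}c_{\pi_1},\dots,\frac{\gamma}{\beta_n}c_{\pi_n}\Big).$$

At $v^\circ$ we have $A_s=1$ on the path, and $0\le A_s\le\theta$ off it by (1). Thus $|A_{s^-}-A_s|\le\theta$ unless $s$ is the sibling of some $\pi_i$. By (2), all terms other than these $n$ siblings are nonpositive. The sibling $s$ of $\pi_i$ has $\mathbb E_\rho\xi_s=-\beta_i$, so its term has expectation at most $-\beta_i(1-A_s)B_s+\theta\le\theta$. Since $P(v^\circ)=1/2$,

$$f(v^\circ,\alpha)\le\gamma/4+n\theta\qquad\text{for all }\alpha.\tag{4}$$

At $\alpha^\circ$ we have $0\le B_s\le\theta$ off the path, so those terms are nonnegative. The term of $\pi_i$ has expectation at least $\gamma(A_{\pi_{i-1}}-A_{\pi_i})-\theta$. Summing over $i$ and using $P(v)\ge A_\pi-1/2$ gives

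$$f(v,\alpha^\circ)\ge\gamma/4+\frac\gamma2(1-A_\pi)-n\theta\qquad\text{for all }v.\tag{5}$$

Now fix $(v,\alpha)$. If $A_\pi<7/8$, then (4) and (5) give

$$\varepsilon_f(v,\alpha)\ge f(v,\alpha^\circ)-f(v^\circ,\alpha)\ge\gamma/16-2n\theta=\gamma/32.$$

The claim follows because $\|\mathbf w-o_\pi\|\le2$.

If $A_\pi\ge7/8$, the component of $a_n$ orthogonal to $c_\pi$ has norm at most $1/2$. Every other leaf then has $A_s\le\theta+1/2\le A_\pi-1/4$. For this $a_n$, the maximum in $P$ is therefore attained at $\pi$ and is positive, whatever $\mathbf w\in\mathcal B_d$ is. Let $v'$ be $v$ with $\mathbf w$ replaced by $o_\pi$. Only $P$ depends on $\mathbf w$, so

$$\varepsilon_f(v,\alpha)\ge f(v,\alpha)-f(v',\alpha)=\frac{\gamma}{16}\|\mathbf w-o_\pi\|.\qquad\square$$

Although (3) has exponentially many terms, it is a tractable SPP. Its domains have radius at most $R=\sqrt{n+1}$, and there are $2nQ^2=\mathrm{poly}(k,1/\tau,1/\delta)$ variables besides $\mathbf w$.

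**Proposition 1.** *For all offsets and all $z$, the function (3) is convex in $v$, concave in $\alpha$, and Lipschitz with constant $L=32n/\theta^2+1$. Its value and partial subgradients can be computed in time polynomial in $d,k,1/\tau,1/\delta$ and the running time of the query algorithm.*

*Proof.* The function $\psi$ is concave in $t$ because it is a minimum of affine functions. It is convex in $r$ because it is the minimum over $|e|\le\theta$ of $(r+e)t+\theta|r+e|$, which is jointly convex in $(r,e)$. Its two arguments in (3) are affine in $v$ and in $\alpha$ respectively, and $P$ is convex. Hence $F$ is convex-concave.

Call a string $s$ *heavy* for $u\in K$ if $\langle u,c_s\rangle\ge\theta$. Suppose $M$ strings of one length are heavy. By (1), their Gram matrix has norm at most $1+M\theta^2/2$. Therefore $M\theta^2\le1+M\theta^2/2$, that is, $M\le2/\theta^2$.

Call $s$ *active* at $(v,\alpha)$ if one of $A_{s^-},A_s,B_s$ is at least $\theta$. There are at most $8n/\theta^2$ active nodes. By (2), every other term vanishes in a neighborhood of $(v,\alpha)$ in the domain. On $[-1,1]^2$ the function $\psi$ is $2$-Lipschitz in each argument, so each term is $4$-Lipschitz. Also $P$ is $2$-Lipschitz. Thus $F$ is locally $L$-Lipschitz on a convex domain, and hence globally so.

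It remains to find the heavy strings. We use the list decoding theorem of Guruswami and Sudan [11]: given $S\subset\mathbb F_Q^2$, all polynomials of degree less than $n$ whose graphs contain more than $\sqrt{n|S|}$ points of $S$ can be listed in time $\mathrm{poly}(Q)$.

Let $S$ be the set of coordinates at which $u$ is at least $\theta/(2\sqrt Q)$. Then $|S|\le4Q/\theta^2$, and coordinates outside $S$ contribute at most $\theta/2$ to $\langle u,c_s\rangle$. By Cauchy–Schwarz, the graph of a heavy string meets $S$ in at least $\theta^2Q/4$ points. This exceeds $\sqrt{n|S|}$ because $Q>64n/\theta^6$.

We can therefore list the active nodes. They include all leaves with $A_s>1/4$, which are the only ones affecting $P$. For each, $\xi_s(z)$ and, at a leaf, $o_s$ are found by running the query algorithm on the answers encoded by $s$. Finally, the minimum defining $\psi$ is attained at $r-\theta$, $r+\theta$ or $0$, which gives its value and subgradients explicitly. $\square$

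### 2.2 The Stochastic Online Algorithm

Any normalized SPP can be solved by the descent-ascent recursion of [19, 22], shown in Table 1. Write $u=(v,\alpha)$, $\Omega=\Omega_1\times\Omega_2$, $G(u;z)=(\partial_vF,-\partial_\alpha F)$ and $g(u)=\mathbb E_\rho G(u;z)$.

| Stochastic descent-ascent |
| --- |
| 1. Choose any $u_1\in\Omega$. |
| 2. For $t=1,\dots,T$, receive $z_t$, put $G_t=G(u_t;z_t)$, and let $u_{t+1}$ be the projection of $u_t-G_t/\sqrt T$ onto $\Omega$. |
| 3. Return $\bar u_T=\frac1T\sum_{t=1}^Tu_t$. |

Table 1: The online solver. For (3), projection onto $K$ sets negative coordinates to zero and then projects onto the unit ball.

We recall the standard bound. Convex-concavity gives $\varepsilon_f(\bar u_T)\le\max_{u}\frac1T\sum_t\langle g(u_t),u_t-u\rangle$. Since $\Omega$ has diameter at most $\sqrt8$, the regret bound for online gradient descent [23] yields

$$\varepsilon_f(\bar u_T)\le\frac5{\sqrt T}+\max_{u\in\Omega}\frac1T\sum_{t=1}^T\langle g(u_t)-G_t,\,u_t-u\rangle\tag{6}$$

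for any vectors $G_t$ of norm at most $\sqrt2$.

For i.i.d. data, the vectors $g(u_t)-G_t$ are martingale differences with second moment at most $2$. Thus $\mathbb E\,\varepsilon_f(\bar u_T)\le7/\sqrt T$. Applying this to the normalization of (3) and scaling back, we obtain on the event of Theorem 1 that

$$\mathbb E\|\bar{\mathbf w}_T-\mathbf w_\rho\|\le\frac{448LR}{\gamma\sqrt T}.$$

## 3 Analysis

A *problem* is a family of distributions together with a set of acceptable answers for each of them. A randomized query algorithm solves it with failure probability $\delta$ if, for every distribution in the family and every valid way of answering the queries, its output is acceptable with probability at least $1-\delta$.

Adapting the reductions of [7], we define a *formulation* with accuracy $\varepsilon$ and failure probability $\delta$. It is a normalized SPP together with a decoder from $\Omega$ to answers, both drawn at random from a law that does not depend on $\rho$. For each $\rho$ in the family, with probability at least $1-\delta$, every point of gap at most $\varepsilon$ must be decoded to an acceptable answer. The *size* of the formulation is $D+m+1/\varepsilon$.

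**Theorem 2.** *Consider a problem whose answers are strings of $d$ bits.*

*(a) Suppose a $(k,\tau)$-algorithm solves it with failure probability $\delta_0$. Then for every $\delta\in(0,1)$ it has a formulation of size $\mathrm{poly}(d,k,1/\tau,1/\delta)$ and failure probability $\delta_0+\delta$. The decoder reads the signs of $\mathbf w$.*

*(b) Suppose it has a formulation of size $S$ and failure probability $\delta$. Then an $(O(S^3),\,S^{-3/2}/6)$-algorithm solves it with failure probability $\delta$.*

*Both directions preserve polynomial time. For a formulation, this refers to drawing it, computing subgradients and projections, and decoding.*

The formulation in [22] has one dual variable, whereas (3) has polynomially many. Our next result shows that polynomially many are needed.

For $z=(x,y)$ with $y\in\{\pm1\}$, let $p=\Pr(y=1)$, and count ties in the AUC as one half. Expand $\mathbb I_{[y=1,y'=-1]}=(1+y)(1-y')/4$ and exchange the two independent examples. This gives

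$$\mathrm{AUC}(h)=\frac12+\frac{\mathbb E[y\,\bar h(x)]}{4p(1-p)},\qquad \bar h(x):=\mathbb E_{x'}\,\mathrm{sgn}\big(h(x)-h(x')\big).\tag{7}$$

We use a variant of the staircase functions of [1]. Let $N$ be odd. Under a reference law $\mu$, the input $x$ equals $0$ with probability $1/2$ and is otherwise uniform on $\{\pm1\}^{N\times2}$. The label is an independent uniform sign. For $\sigma\in\{1,2\}^N$, define

$$\chi_j^\sigma(x)=\prod_{i\le j}x_{i,\sigma_i},\qquad \frac{d\rho_\sigma}{d\mu}(x,y)=1+y\sum_{j=1}^N\lambda_j\chi_j^\sigma(x),$$

where $\lambda_N=1/4$ and $\lambda_j=1/(4N^2)$ for $j<N$. Then $p=1/2$ and $\frac12\mu\le\rho_\sigma\le\frac32\mu$. The *staircase problem* asks for any scorer whose AUC under $\rho_\sigma$ is at least $\frac12+\frac1{25\sqrt N}$.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for all large odd $N$.*

*(a) The staircase problem has a polynomial-time formulation of size $\mathrm{poly}(N)$ and failure probability $1/N$, whose decoder returns a linear scorer.*

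*(b) Every formulation with $m$ dual variables, accuracy $\varepsilon\le1/2$ and failure probability at most $1/2$ satisfies*

$$(m+1)\log^2(1/\varepsilon)\ge cN.$$

*This holds for every primal dimension and every decoder.*

Thus polynomial size forces $m=\Omega(N/\log^2N)$, and bounded $m$ forces $\varepsilon\le e^{-\Omega(\sqrt N)}$.

The proof of Theorem 3 uses two lemmas. The first describes the acceptable scorers.

**Lemma 1.** *For large odd $N$, the scorer $(-1)^{(N-1)/2}\sum_ix_{i,\sigma_i}$ is acceptable for $\rho_\sigma$. No scorer is acceptable for more than $49N$ values of $\sigma$.*

*Proof.* By (7), $\mathrm{AUC}(h)-1/2$ differs from $\frac14\mathbb E_\mu[\chi_N^\sigma\bar h]$ by at most $1/(4N)$.

For $h=\sum_ix_{i,\sigma_i}$, separating the cases $x'=0$ and $x'\ne0$ gives $\mathbb E_\mu[\chi_N^\sigma\bar h]=(M_1+M_2)/4$. Here

$$M_1=(-1)^{(N-1)/2}\,2^{1-N}\binom{N-1}{(N-1)/2}$$

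is the top Fourier coefficient of majority, and $|M_1|\ge(2N)^{-1/2}$. The number $M_2$ is a degree-$N$ Fourier coefficient of the sign of a sum of $2N$ uniform signs. Symmetry and Parseval's identity give $|M_2|\le\binom{2N}N^{-1/2}$. The stated scorer therefore has AUC at least $\frac12+\frac1{24\sqrt N}-\frac1{4N}$, which suffices for large $N$.

Conversely, an acceptable $h$ has $\mathbb E_\mu[\chi_N^\sigma\bar h]\ge1/(7\sqrt N)$ for large $N$. The functions $\chi_N^\sigma$ are orthogonal with norm at most $1$, and $|\bar h|\le1$. Bessel's inequality gives the second claim. $\square$

The second lemma is an inexact version of the linear rate for relatively smooth minimization [17].

**Lemma 2.** *Let $\mu,\rho$ be distributions on a finite set with $\frac12\mu\le\rho\le\frac32\mu$. Let each $H(\cdot;z)$ be convex and differentiable, with gradient norm at most $3$ on a compact convex subset $\Omega_1$ of the unit ball. Write $H_\rho=\mathbb E_\rho H$, and let $V$ be the Bregman divergence of $H_\mu$. Starting from $v_0\in\Omega_1$, let*

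$$v_{t+1}\in\arg\min_{v\in\Omega_1}\Big\{\langle g_t,v\rangle+\tfrac32V(v,v_t)\Big\}.$$

*If $\|g_t-\nabla H_\rho(v_t)\|\le e$ for $0\le t<T$, then $H_\rho(v_T)-\min_{\Omega_1}H_\rho\le18(2/3)^T+6e$.*

*Proof.* The Bregman divergence of each $H(\cdot;z)$ is nonnegative, so that of $H_\rho$ lies between $V/2$ and $3V/2$. Let $\hat v$ minimize $H_\rho$ on $\Omega_1$, and put $V_t=V(\hat v,v_t)$. Then

$$H_\rho(v_{t+1})-H_\rho(\hat v)\le\langle\nabla H_\rho(v_t),v_{t+1}-\hat v\rangle+\tfrac32V(v_{t+1},v_t)-\tfrac12V_t.$$

Optimality of $v_{t+1}$ and the three-point identity give

$$\langle g_t,v_{t+1}-\hat v\rangle\le\tfrac32\big(V_t-V_{t+1}-V(v_{t+1},v_t)\big).$$

Together these imply

$$0\le H_\rho(v_{t+1})-H_\rho(\hat v)\le V_t-\tfrac32V_{t+1}+2e.$$

Since $V_0\le12$, induction gives $V_t\le12(2/3)^t+4e$. The last display with $t=T-1$ completes the proof. $\square$

**Proof of Theorem 2.** For (a), draw the coins of the algorithm and apply Theorem 1 and Proposition 1. The vector $\mathbf w_\rho$ is the output under a valid rounding rule, so it is acceptable with probability at least $1-\delta_0$. After normalization, accuracy $\gamma/(128LR\sqrt d)$ ensures $\|\mathbf w-\mathbf w_\rho\|\le1/(2\sqrt d)$. The two vectors then have the same signs.

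For (b), draw the formulation and run the recursion of Table 1 for $T=\lceil100/\varepsilon^2\rceil$ steps. Form $G_t$ by querying each coordinate of $g(u_t)$ with tolerance $S^{-3/2}/6\le\varepsilon/(6\sqrt{D+m})$, and projecting the answer onto the ball of radius $\sqrt2$. Then $\|G_t-g(u_t)\|\le\varepsilon/6$. By (6), the gap of $\bar u_T$ is at most $\varepsilon$, and we apply the decoder. $\square$

**Proof of Theorem 3.** (a) The query $y\,\chi_{j-1}^\sigma(x)\,x_{j,1}$ has mean $\lambda_j/2$ if $\sigma_j=1$, and mean $0$ otherwise. Hence $N$ successive queries of tolerance $1/(20N^2)$ recover $\sigma$. Apply Theorem 2(a) and Lemma 1.

(b) Let $\sigma$ be uniform. By averaging, fix an SPP and a decoder that succeed for at least half of all $\sigma$. Put $\zeta=\varepsilon^3/64$, and let $\mathcal N\subset\Omega_2$ be a $\zeta$-net of size at most $(3/\zeta)^m$. We will construct a list of $|\mathcal N|$ points that depends only on the first half of $\sigma$, and that usually contains a point of gap at most $\varepsilon$.

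*Step 1: fixing the dual variable.* For $\alpha\in\mathcal N$, define

$$H^\alpha(v;z)=\min_{v'\in\Omega_1}\Big\{F(v',\alpha;z)+\frac{\|v-v'\|^2}{2\zeta}\Big\}+\frac\varepsilon4\|v\|^2.$$

The first term is a Moreau envelope, so it is convex and differentiable. On $\Omega_1$ it lies between $F-\zeta/2$ and $F$, and its gradient has norm at most $2$. Thus Lemma 2 applies to $H^\alpha$.

Let $(v^*,\alpha^*)$ be a saddle point of $\tilde f=f+\frac\varepsilon4\|v\|^2$ under $\rho_\sigma$. Then $\varepsilon_f(v^*,\alpha^*)\le\varepsilon/4$. Choose $\alpha\in\mathcal N$ within $\zeta$ of $\alpha^*$, and suppose that $v$ minimizes $H^\alpha_{\rho_\sigma}$ on $\Omega_1$ to within $\zeta$. Strong convexity and the Lipschitz property give

$$\frac\varepsilon4\|v-v^*\|^2\le\tilde f(v,\alpha^*)-\tilde f(v^*,\alpha^*)\le\zeta+\frac\zeta2+2\zeta.$$

Hence $\|v-v^*\|\le\varepsilon/2$. The gap is $1$-Lipschitz in each argument, so

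$$\varepsilon_f(v,\alpha)\le\varepsilon/4+\varepsilon/2+\zeta\le\varepsilon.$$

*Step 2: minimizing with half of $\sigma$.* Let $T=\lceil\log_{3/2}(36/\zeta)\rceil$ and $q=\lfloor N/(2T)\rfloor$. For every $\alpha\in\mathcal N$, run the recursion of Lemma 2, with a fixed starting point and a fixed rule for ties, using

$$g_t=\mathbb E_\mu\Big[\Big(1+y\sum_{j\le(t+1)q}\lambda_j\chi_j^\sigma\Big)\nabla H^\alpha(v_t;z)\Big].$$

By induction, $v_t$ depends on $\sigma$ only through its first $tq$ symbols. The gradient error is

$$\sum_{j>(t+1)q}\lambda_j\,\mathbb E_\mu\big[y\,\chi_j^\sigma\,\nabla H^\alpha(v_t;z)\big].$$

Condition on those $tq$ symbols. Each $\chi_j^\sigma$ in this sum is then uniform over at least $2^q$ orthogonal functions of norm at most $1$. Bessel's inequality, applied to each coordinate, gives

$$\mathbb E_\sigma\big\|\mathbb E_\mu[y\,\chi_j^\sigma\,\nabla H^\alpha(v_t;z)]\big\|^2\le9\cdot2^{-q}.$$

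Since $\sum_j\lambda_j\le1/2$, the error has expected norm at most $\frac32\,2^{-q/2}$. By Markov's inequality and a union bound, all the errors are at most $\zeta/12$, except with probability at most $18T|\mathcal N|\,2^{-q/2}/\zeta$.

Outside this exceptional event, Lemma 2 shows that every final iterate $v_T(\alpha)$ is $\zeta$-optimal. By Step 1, some pair $(v_T(\alpha),\alpha)$ then has gap at most $\varepsilon$.

*Step 3: counting.* The list of pairs depends only on the first $Tq\le N/2$ symbols. These symbols have at least $2^{N/2}$ completions. By Lemma 1, the decoded list contains an acceptable scorer for at most $49N|\mathcal N|$ of them. Therefore

$$\frac12\le\Big(\frac3\zeta\Big)^m\Big(\frac{18T}{\zeta}\,2^{-q/2}+49N\,2^{-N/2}\Big).$$

It follows that either $q$ or $N$ is $O((m+1)\log(1/\varepsilon))$. Since $N<2T(q+1)$ and $T=O(\log(1/\varepsilon))$, both cases give the theorem. $\square$

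## 4 Applications to AUC Maximization

By Theorem 2, a convex-concave formulation can be obtained from any query algorithm. We give three examples. Throughout, $p_0>0$ is a known lower bound on $p(1-p)$, and $\zeta>0$ is the target error. Losses, scorers and their derivatives are assumed computable in polynomial time.

**Corollary 1.** *Each of the following problems has a polynomial-time formulation with failure probability $\delta$. Its size is polynomial in $d,1/\zeta,1/p_0,1/\delta$ and the parameter indicated.*

*(a) True AUC under label noise, with parameter $1/(1-2\eta)$. The input has an arbitrary distribution on $\{\pm1\}^d$. The label is that of an unknown halfspace, flipped independently with known probability $\eta<1/2$. Find a scorer, not necessarily linear, whose AUC is within $\zeta$ of the maximum over all scorers.*

*(b) General pairwise losses, with parameter $W$. Let $\|x\|\le1$, and let $\ell$ be convex and $1$-Lipschitz. Minimize $\mathbb E[\ell(\mathbf w^\top(x-x'))\mid y=1,y'=-1]$ over $\|\mathbf w\|\le W$ to within $\zeta$.*

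*(c) Nonlinear scorers, with parameter $M$. Let $h_{\mathbf w}(x)$ and its first two derivatives in $\mathbf w\in\mathbb R^d$ be bounded by $M$. Find a point at which the square-loss AUC risk of $h_{\mathbf w}$ has gradient norm at most $\zeta$.*

*Proof.* In each case we give a polynomial-time query algorithm. Real outputs can be rounded to polynomially many bits.

(a) Let $h^*$ be the halfspace, with values $\pm1$. Blum, Frieze, Kannan and Vempala [4] give an SQ algorithm which, under any distribution on the cube with clean labels, finds a classifier $h$ with $\Pr(h\ne h^*)\le e$. Its time and inverse tolerance are $\mathrm{poly}(d,1/e)$.

A query $\phi_0(x)+y\phi_1(x)$ on clean labels has the same mean as $\phi_0(x)+y\phi_1(x)/(1-2\eta)$ on noisy labels [13]. After rescaling its queries, the algorithm therefore runs on $\rho$. For any scorer $h$,

$$\mathbb E[y\,\bar h(x)]=\frac{1-2\eta}2\,\mathbb E\big[(h^*(x)-h^*(x'))\,\mathrm{sgn}(h(x)-h(x'))\big],$$

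so $h^*$ maximizes (7). The learned classifier changes the comparison on a set of pairs of probability at most $2e$. By (7), it loses at most $e/p_0$ in AUC. Take $e=p_0\zeta$.

(b) It suffices to minimize $E(\mathbf w)=\mathbb E[\mathbb I_{[y=1,y'=-1]}\,\ell(\mathbf w^\top(x-x'))]$ to within $p_0\zeta$. At the current $\mathbf w$, round $\mathbf w^\top x$ to the nearest point $t(x)$ of a grid of spacing $\kappa$. For each grid point $t$, query

$$p_t^\pm=\Pr(t(x)=t,\ y=\pm1),\qquad \mathbf m_t^\pm=\mathbb E\big[x\,\mathbb I_{[t(x)=t,\ y=\pm1]}\big].$$

With $\ell'$ a subgradient of $\ell$, put

$$\mathbf g=\sum_{t,t'}\ell'(t-t')\big(\mathbf m_t^+p_{t'}^--p_t^+\mathbf m_{t'}^-\big).$$

Rounding changes a score difference by at most $\kappa$. Convexity and the Lipschitz property then give $E(\mathbf w')\ge E(\mathbf w)+\langle\mathbf g,\mathbf w'-\mathbf w\rangle-2\kappa$ for all $\mathbf w'$. The grid has $O(1+W/\kappa)$ points, so inverse-polynomial tolerance determines $\mathbf g$ to within $\kappa/W$. After $T$ steps, averaged projected subgradient descent has error $O(W/\sqrt T+\kappa)$. Choose $\kappa$ and $T$ to make this at most $p_0\zeta$.

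(c) The risk is nonnegative, and its value and Hessian are bounded by $\mathrm{poly}(M)$. Expanding the square shows that $p(1-p)$ times its gradient is a sum of products of one-example expectations. Queries therefore estimate the gradient to within $\zeta/8$. Run gradient descent until the estimate has norm at most $\zeta/2$. With step size inverse to the smoothness constant, each earlier step lowers the risk by at least $\zeta^2/\mathrm{poly}(M)$. The number of steps is thus polynomial. $\square$

Part (b) covers the hinge and logistic losses, and by Theorem 1 the block $\mathbf w$ can be the predictor itself, up to a known scale. This answers the question of [22] at the level of solutions, to any prescribed accuracy. Unlike their result for the square loss, it does not assert that the two objective functions are equal.

## 5 Conclusion

We have shown that stochastic convex-concave saddle point problems of polynomial size solve exactly the problems that statistical queries solve. The reformulation introduced for the square AUC loss is thus one instance of a universal method. SQ lower bounds, such as the one for parities [13], describe its limits completely, up to polynomial factors. Its full power requires a growing number of dual variables.

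Three questions remain. First, how small can the polynomial in Theorem 2 be, and how close can the number of dual variables come to the bound of Theorem 3? Second, can the random offsets be removed? Third, is there a formulation of the true AUC in Corollary 1(a) with only $O(d)$ variables?
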